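# Approximate Subdimensional Motif Mining in Subquadratic Time for Long Windows or Logarithmically Many Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A subdimensional motif of a time series with $D$ dimensions and length $n$ is a pair of length-$w$ windows that are as close as possible on some $d$ of the dimensions. The standard exact method takes time quadratic in $n$, and searching each subset of dimensions separately costs a factor $\binom Dd$.

We give two randomized algorithms for series with polynomially bounded integer values. Both find a $(1+\varepsilon)$-approximate nearest neighbor of every window for every $d$, under the z-normalized distance. The first runs in time $\tilde O(\varepsilon^{-3}Dn^2/w)$. The second runs in time $n^{2-\Omega(1)}$ for every $w$, when $\varepsilon$ is fixed and $D=O(\log n)$. If the contrast exceeds $1+\varepsilon$, both yield the exact top-$k$ motifs, the first with an extra $\tilde O(Dn^{3/2})$ term for fixed $\varepsilon$.

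The bound $n^2/w$ is conditionally tight. Assume that CNF-SAT with $N$ variables and at most $2^{\sqrt N}$ clauses of unbounded width needs time $2^{N-o(N)}$. Then for $w=n^{\alpha+o(1)}$, $0<\alpha<1$, no algorithm polynomial in $D$ improves on $n^2/w$ by a power of $n$, even on binary series with infinite contrast.

## 1 Introduction

When many sensors record one process, a recurring event usually shows in only some of the signals. Motif mining for such data therefore compares two windows on the $d$ dimensions where they agree best [26]. These dimensions change from pair to pair, so the resulting dissimilarity is not a metric.

The multidimensional matrix profile [26] gives the nearest neighbor of every window, for every $d$, in $\tilde O(Dn^2)$ time. Ceccarello, Monaco and Silvestri [8] proposed MOMENTI, a method based on locality sensitive hashing (LSH), to avoid both the quadratic cost and the enumeration of subsets. They state a bound of roughly $n^{1+1/c}$ distance computations, where the *contrast* $c$ measures how far the motif stands out from the other pairs. That bound does not count the time spent scanning collisions in individual dimensions. It remained open when the problem can be solved in subquadratic *time*.

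We show that contrast alone does not suffice, under a hypothesis on CNF-SAT. What does suffice is that the windows are long, or that there are only logarithmically many dimensions.

Our contributions follow. The algorithms are randomized and assume polynomially bounded integer values.

- **Long windows.** The whole multidimensional matrix profile can be approximated within $1+\varepsilon$ in time $\tilde O(\varepsilon^{-3}Dn^2/w)$ (Theorem 5.4). No smoothness or randomness of the data is assumed. For another factor $D$ we get an approximate top motif for every $d$ and *every* window length at least $w$ (Theorem 5.5).
- **A matching lower bound.** For $w=n^{\alpha+o(1)}$ with $0<\alpha<1$, time $D^{O(1)}n^{2-\gamma}/w$ would refute the CNF hypothesis of Section 3.2 (Theorem 6.2). This holds for every approximation factor and for infinite contrast. For subpolynomial $D$, the worst-case complexity of the approximate problem is thus conditionally $n^{2\pm o(1)}/w$.
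- **Few dimensions.** For fixed $C,\varepsilon$ and $D\le C\log n$, the profile can be approximated in time $O(n^{2-\sigma})$ for every $w$, where $\sigma=\sigma(C,\varepsilon)>0$ (Theorem 5.10). There may be almost $n^C$ subsets of $d$ dimensions. A $\sigma$ independent of $C$ would give the same speedup for Orthogonal Vectors in every logarithmic dimension (Theorem 6.3).
- **Exact motifs.** When the contrast exceeds a fixed $1+\varepsilon$, the exact top-$k$ motifs can be found in time $\tilde O(Dn^2/w+Dn^{3/2})$, and in time $n^{2-\Omega(1)}$ if $D=O(\log n)$ (Theorem 5.11).

*Organization.* Section 2 reviews earlier work and Section 3 fixes definitions. Section 4 describes the algorithms and Section 5 analyzes them. Section 6 proves the lower bounds.

## 2 Related Work

Minnen et al. [19] searched for subdimensional motifs by random projection of symbolic words. Yeh et al. [26] introduced the profile that we approximate. ATTIMO [7] applies LSH to one-dimensional series, and MOMENTI [8] extends it to several dimensions. When $\binom Dd$ is small and the contrast is large, running LSH on each subset can be faster than our algorithms.

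PreSCRIMP [27] samples rows of the distance matrix at intervals proportional to $w$. Its cost is similar to that of our first algorithm, but it is a heuristic. Motifs of many lengths are studied in [11, 17, 20]. We know of no earlier worst-case bound of order $n^2/w$ with a multiplicative guarantee on the profile, even for $D=1$.

Har-Peled and Mahabadi [12] study nearest neighbors when some coordinates may be ignored. Their guarantee allows the algorithm to ignore a constant factor more coordinates than the optimum does. We keep $d$ exact.

Our first algorithm uses the pool of convolution sketches of Indyk, Koudas and Muthukrishnan [13]. It also uses the fact that a growing Gram matrix changes significantly only a few times, which underlies spectral approximation over sliding windows [3, 4]. Anchoring long matches at sampled positions is familiar from string algorithms [9].

Our second algorithm uses the polynomial method for batch search [1, 2]. Alman and Williams [2] treat points with $O(\log n)$ bits. Here each of the $O(\log n)$ dimensions is itself a high-dimensional vector, and sketching all of them reliably takes order $\log^2 n$ bits. We get around this by selecting dimensions with short, unreliable sketches and then verifying the selection by a test of low rank.

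Our main lower bound uses Schuler's width reduction [22], the split-and-list method [24], and the encoding of assignments by residues modulo primes [23]. To rule out pairs within one half of the series, it uses an analogue over the integers of the Reed–Solomon gadget of Karthik and Manurangsi [14].

## 3 Preliminaries

### 3.1 Time Series and Motifs

The input has dimensions $T^1,\dots,T^D$, each with positions $0,\dots,n-1$. All values are integers of magnitude $n^{O(1)}$, and $D\le n^{O(1)}$. We count real arithmetic operations and uniform or Gaussian samples at unit cost. Logarithms are binary, and $\tilde O$ hides powers of $\log n$. "With high probability" means that the failure probability is at most any prescribed inverse polynomial. Throughout, $1/n\le\varepsilon\le1$ and $\eta=\varepsilon/20$.

The window $T^f_a$ consists of positions $[a,a+w)$ of $T^f$. For a vector $x$, let $\hat x$ be $x$ centered and scaled to unit norm, with $\hat x=0$ if $x$ is constant.

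**Definition 3.1.** Let $\delta_f(a,b)=\|\hat T^f_a-\hat T^f_b\|_2$, the z-normalized distance divided by $\sqrt w$. Let $\operatorname{dist}_d(a,b)$ be the sum of the $d$ smallest among $\delta_1(a,b),\dots,\delta_D(a,b)$. Windows $a,b$ form a *pair*, and are *partners*, if $|a-b|>w/2$. Otherwise they are a *trivial match*.

**Definition 3.2.** Let $P_d(a)$ be the minimum of $\operatorname{dist}_d(a,b)$ over the partners $b$ of $a$. A *$(1+\varepsilon)$-approximate profile* gives, for every $d$ and every $a$ that has a partner, a partner $b$ and a number $R$ with
$$\operatorname{dist}_d(a,b)\le R\le(1+\varepsilon)P_d(a).$$

For each $d$, the entry with the least $R$ is a $(1+\varepsilon)$-approximate top motif.

**Definition 3.3.** Scan the pairs by increasing $\operatorname{dist}_d$, breaking ties lexicographically. Keep a pair if neither of its windows trivially matches a window of a kept pair. The first $k$ kept pairs, which we assume exist, are the *top-$k$ motifs*. Let $r^*$ be the distance of the last one. The *contrast* is the $n$-th smallest distance of a pair divided by $r^*$. It is infinite if only $r^*$ is zero, and it is $1$ if both numbers are zero.

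The contrast in [8] compares the largest of the $d$ summands instead of their sum. The instances of Theorem 6.2 have infinite contrast in both senses.

**Lemma 3.4.** Every nonzero $\delta_f(a,b)$ lies in $[\delta_{\min},2]$ for a known $\delta_{\min}=n^{-O(1)}$.

*Proof.* If a window is constant, the distance is $0$ or $1$. Otherwise let $\rho$ be the correlation of the windows, so that $\delta_f^2=2(1-\rho)\ge1-\rho^2$. If $|\rho|=1$, the distance is $0$ or $2$. If $|\rho|<1$, then $1-\rho^2$ is a positive rational with denominator $n^{O(1)}$. ∎

The set $\mathcal R$ of *levels* consists of $0$ and the powers of $e^\eta$ in $[\delta_{\min},4D]$. It has $O(\eta^{-1}\log n)$ elements.

### 3.2 Tools and Hypotheses

For positive semidefinite matrices, or nonnegative numbers, write $H\approx_\eta G$ if $e^{-\eta}G\preceq H\preceq e^\eta G$. We use four known facts. In the first two, $\Pi$ is a suitably scaled Gaussian matrix with $O(\eta^{-2}\log n)$ rows.

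- **(F1)** For a fixed matrix $V$ with three columns, $(\Pi V)^\top\Pi V\approx_\eta V^\top V$ with high probability [21].
- **(F2)** For a fixed vector $x$, $\|x\|_2\le\|\Pi x\|_1\le(1+\eta)\|x\|_2$ with high probability [18].
- **(F3)** For $0<\pi<1/4$ there is a random polynomial over $\mathbb F_2$, of degree $t=O(\sqrt{D\log(1/\pi)})$, that equals $[\sum_f\chi_f\ge d]$ at each fixed $\chi\in\{0,1\}^D$ with probability at least $1-\pi$. It can be sampled in time $\tilde O\big(\binom{2D}{\le t}\big)$. This is [2, Theorem 1.1], applied to majority with $D$ extra constant inputs.
- **(F4)** An $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix over $\mathbb F_2$ can be multiplied in time $\tilde O(N^2)$ [10, 25].

**CNF hypothesis.** There is no $\gamma>0$ for which satisfiability of CNF formulas with $N$ variables and at most $2^{\sqrt N}$ clauses, of unrestricted width, can be decided with bounded error in time $O(2^{(1-\gamma)N})$.

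This differs from the fixed-width Strong Exponential Time Hypothesis, which was refuted in 2026. Those algorithms take time $2^{O(L/\sqrt{\log L})}$ on formulas of length $L$ [5]. The unrestricted-width hypothesis, which excludes time $2^{(1-\gamma)N}m^{O(1)}$ for $m$ clauses, is listed as open in [5, 16]. Ours limits $m$ and is therefore formally stronger. We know of no refutation of it.

In *Orthogonal Vectors* (OV) we are given two sets of $\nu$ vectors in $\{0,1\}^m$. We must decide whether a vector of the first set is orthogonal to a vector of the second.

## 4 Algorithms

### 4.1 Long Windows

Consider the pairs $(a,a+s)$ for a fixed offset $s$. Their distance can jump from one $a$ to the next, so sampling values of $a$ is unsafe. We instead cut each window at an anchor. The two parts grow monotonically away from the anchor, and this lets us locate all significant changes by bisection.

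For a dimension $f$, an offset $s$ and an interval $I$, define
$$G^f_s(I)=\sum_{j\in I}v_jv_j^\top,\qquad v_j=\big(1,\;T^f[j],\;T^f[j+s]\big)^\top .$$
For a positive semidefinite $3\times3$ matrix $G$ with positive first diagonal entry, consider the quadratic form
$$S(u,v)=\min_z\,(z,u,v)\,G\,(z,u,v)^\top=S_{11}u^2+2S_{12}uv+S_{22}v^2 .$$
Set $\Delta(G)=0$ if $S_{11}=S_{22}=0$, and $\Delta(G)=1$ if exactly one of them is zero. Otherwise set
$$\Delta(G)=\sqrt{2-2S_{12}/\sqrt{S_{11}S_{22}}}.$$
Minimizing over $z$ centers the two windows, so $\delta_f(a,a+s)=\Delta\big(G^f_s([a,a+w))\big)$.

*Index construction.* For each power of two $\ell\le n$, draw a matrix $\Pi_\ell$ with $\ell$ columns as in (F1). Store its product with the all-ones vector and with every length-$\ell$ window of every dimension. This takes one convolution per row and dimension.

To estimate $G^f_s(I)$, split $I$ into $O(\log n)$ intervals whose lengths are powers of two. For each interval take the Gram matrix of the three relevant stored vectors, and add the results.

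*Index traversal.* A *segment* $(s,i)$ consists of an offset $s>w/2$ and an anchor $i$, a multiple of $w$ with $i+s<n$. It handles the pairs $(a,a+s)$ with $i-w<a\le i$. In each dimension it has two increasing *chains* of matrices:
$$G^f_s([i-x,i)),\quad 0\le x\le\min(w-1,i),$$
$$G^f_s([i,i+y)),\quad 0\le y\le\min(2w,n-s-i).$$
We call them the left and the right chain. For either one, let $H_x$ be the estimate of its $x$-th matrix. We partition its index range as follows.

> **Split$(x,y)$.** If $H_y\preceq e^{3\eta}H_x$, output the *piece* $[x,y]$ with *representative* $H_x$. Otherwise recurse on the two halves of $[x,y]$.

A *cell* is a maximal run of positions $a$ over which, in every dimension, $i-a$ stays in one left piece and $a+w-i$ stays in one right piece. On a cell, define $\tilde\delta_f$ by rounding $e^{4\eta}\Delta(H^{\rm left}+H^{\rm right})$ up to a power of $e^\eta$. Here $H^{\rm left}$ and $H^{\rm right}$ are the two representatives, and zero is left unchanged.

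> **Algorithm 1.** For each level $r$, keep a segment tree over the positions that supports range-maximum updates and point queries. For each segment $(s,i)$:
>
> 1. Run Split on its $2D$ chains.
> 2. Sweep its cells, maintaining the histogram of $\tilde\delta_1,\dots,\tilde\delta_D$.
> 3. For each cell $[a_1,a_2]$ and level $r$, find the largest $d(r)\ge0$ such that the $d(r)$ smallest estimates sum to at most $r$.
> 4. In tree $r$, update $[a_1,a_2]$ with key $d(r)$ and offset $s$. Update $[a_1+s,a_2+s]$ with key $d(r)$ and offset $-s$.
>
> Finally, for each $(a,d)$, report the least level whose key at $a$ is at least $d$, together with the partner given by the stored offset.

### 4.2 Few Dimensions

Here $C\ge1$ and $\varepsilon$ are constants and $D\le C\log n$. Let $c_0>0$ be a sufficiently small absolute constant, and put
$$\lambda=\frac{c_0\,\varepsilon^4}{C\log^2(2C/\varepsilon)},\qquad B=\Big\lceil 450\,\eta^{-2}\ln\frac{32C}{\lambda}\Big\rceil,\qquad L=\lceil113\,\eta^{-2}\lambda\ln n\rceil .$$

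*Index construction.* Apply (F2) to all normalized windows, using convolutions and prefix sums. In time $\tilde O(n)$ we obtain vectors with $O(\log n)$ coordinates whose $\ell_1$ distances $\delta'_f$ satisfy $\delta_f\le\delta'_f\le(1+\eta)\delta_f$, with high probability. We condition on this event. Define $\operatorname{dist}'_d$ from the $\delta'_f$ as before. It can be evaluated in time $\tilde O(1)$.

A *bit hash at scale $\theta$* for dimension $f$ is a random map $h$ from windows to $\mathbb F_2$ with
$$\mathbb E\,(-1)^{h(a)+h(b)}=e^{-\delta'_f(a,b)/\theta}.$$
To sample one, sort the values of each coordinate. Cut each gap of length $x$ independently with probability $\psi(x/\theta)$, where $\psi(x)=(1-e^{-x})/2$. Let $h(a)$ be the parity of the number of cuts below the values of $a$, summed over all coordinates. This takes time $\tilde O(n)$. Note that $\psi$ is increasing, with derivative greater than $1/15$ on $[0,2]$.

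*Index traversal.* We are given $d$, a radius $r>0$ and a set $A$ of windows. We want all pairs $(a,b)$ with $a\in A$ and $\operatorname{dist}'_d(a,b)\le r$. One *trial* defines a random matrix $Z$ over $\mathbb F_2$, using independent choices.

> **Algorithm 2 (one trial).**
>
> 1. *Select.* Choose $\theta\in\{2^jr/D:0\le j\le\lceil\log D\rceil\}$ and $(e^*,f^*)\in\{0,\dots,B\}\times[D]$ uniformly. In each dimension, give every window a *signature* of $B$ bit hashes at scale $\theta$. Let $e_f(a,b)$ be the Hamming distance of the signatures. Let $\chi_f(a,b)$ indicate that $(e_f(a,b),f)\le(e^*,f^*)$ lexicographically.
> 2. *Count.* Sample a polynomial $Q$ from (F3) with error $n^{-\lambda}$.
> 3. *Verify.* Draw bit hashes $h_{f,j}$ at scale $r$, for $f\in[D]$ and $j\in[L]$. Put $y_j(a,b)=\sum_f\chi_f(a,b)\big(h_{f,j}(a)+h_{f,j}(b)\big)\in\mathbb F_2$. Let $V(y)$ indicate that $y$ has at most $L\psi(1+5\eta)$ ones.
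> 4. Define $Z(a,b)=Q(\chi(a,b))\,V(y(a,b))$.

We never write $Z$ down. Section 5.2 shows that it has low rank, which lets us search for its nonzero entries by matrix multiplication.

## 5 Analysis

### 5.1 Long Windows

By (F1) and a union bound over dimensions, lengths and pairs of starting positions, every estimate $H$ of a matrix $G^f_s(I)$ satisfies $H\approx_\eta G^f_s(I)$, with high probability. We condition on this event.

**Lemma 5.1.** For any $\zeta>0$, if $H\approx_\zeta G$ then $\Delta(H)\approx_\zeta\Delta(G)$.

*Proof.* Minimizing over $z$ preserves inequalities, so the two forms $S$ agree within a factor $e^{\pm\zeta}$. In particular, the same diagonal entries vanish. This settles the first two cases in the definition of $\Delta$.

In the remaining case we claim that
$$\frac{\Delta(G)^2}{4}=\min_{u,v>0}\frac{S(u,-v)}{\big(u\sqrt{S_{11}}+v\sqrt{S_{22}}\big)^2}.$$
To see this, rescale so that $S_{11}=S_{22}=1$ and $u+v=1$. The ratio becomes $1-2uv(1+S_{12})$, whose minimum is $(1-S_{12})/2$.

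Replacing $G$ by $H$ changes the numerator and the denominator by at most a factor $e^{\pm\zeta}$ each. Taking square roots finishes the proof. ∎

**Lemma 5.2.** On each chain, Split makes $O(\eta^{-1}\log^2n)$ calls.

*Proof.* Write the chain as $G_0\preceq G_1\preceq\cdots$. If $G_y\preceq e^\eta G_x$, then $H_y\preceq e^{3\eta}H_x$. So every interval $[x,y]$ that gets divided has $G_y\not\preceq e^\eta G_x$.

The intervals divided at one depth are disjoint, and the rank increases within at most three of them. In each of the others, $G_x$ and $G_y$ have the same kernel. On its orthogonal complement, all eigenvalues of $G_x^{-1}G_y$ are at least $1$ and one exceeds $e^\eta$. Hence the product of the nonzero eigenvalues grows by more than a factor $e^\eta$ from $G_x$ to $G_y$.

Up to sign, this product is a coefficient of the characteristic polynomial of an integer matrix. It therefore lies in $[1,n^{O(1)}]$. It does not decrease along the chain while the rank is constant. Thus $O(\eta^{-1}\log n)$ intervals are divided at each of the $O(\log n)$ depths. ∎

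**Lemma 5.3.** Every pair in a cell satisfies $\delta_f\le\tilde\delta_f\le e^{9\eta}\delta_f$ for all $f$.

*Proof.* For an index $t$ in a piece $[x,y]$,
$$e^{-\eta}H_x\preceq G_x\preceq G_t\preceq G_y\preceq e^\eta H_y\preceq e^{4\eta}H_x .$$
The matrix of a window is the sum of its left and right matrices. It is therefore $\approx_{4\eta}H^{\rm left}+H^{\rm right}$. Apply Lemma 5.1. The rounding loses at most another factor $e^\eta$. ∎

**Theorem 5.4.** With high probability, Algorithm 1 computes a $(1+\varepsilon)$-approximate profile in time $\tilde O(\varepsilon^{-3}Dn^2/w)$ and space $\tilde O(\varepsilon^{-2}Dn)$.

*Proof.* By Lemma 5.3, the sum of the $d$ smallest estimates lies between $\operatorname{dist}_d$ and $e^{9\eta}\operatorname{dist}_d$. So the reported level is at least the distance to the reported partner.

The best partner of $a$ occurs in some cell. That cell gives $a$ a key of at least $d$ at some level $r\le e^{10\eta}P_d(a)\le(1+\varepsilon)P_d(a)$. This proves correctness.

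The index takes time and space $\tilde O(\eta^{-2}Dn)$, and one estimate takes time $\tilde O(\eta^{-2})$. There are $O(n^2/w)$ segments. By Lemma 5.2, each spends $\tilde O(\eta^{-3}D)$ time in Split and has $\tilde O(D/\eta)$ piece boundaries and cells.

Crossing a boundary changes one estimate. All values $d(r)$ of a cell come from one simultaneous scan of the histogram and the levels, so a cell costs $\tilde O(1/\eta)$. The keys at a position are nondecreasing in $r$, so the final reporting takes $\tilde O(n(D+1/\eta))$. ∎

The same pieces describe windows of other lengths.

**Theorem 5.5.** In time $\tilde O(\varepsilon^{-3}D^2n^2/w)$ one can find, with high probability, a $(1+\varepsilon)$-approximate top motif for every $d$ and every window length $\ell\ge w$ at which a pair exists.

*Proof.* First consider $w\le\ell<2w$. A length-$\ell$ pair with offset $s$ has first window $[i-x,i+y)$ for an anchor $i$, with $0\le x<w$ and $x+y=\ell$.

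In each segment, overlay the $D$ left partitions, and separately the $D$ right partitions. This divides the $(x,y)$ range into a grid of $\tilde O(D^2/\eta^2)$ rectangles. The estimates are constant on each rectangle, and the proof of Lemma 5.3 applies to them.

Sweep the grid row by row, maintaining the histogram at a cost of $\tilde O(D/\eta)$ per row. The sums $x+y$ in a rectangle form an interval. Intersect it with $[w,\min(2w,2s))$ to exclude trivial matches. Then make the updates of Algorithm 1 in trees indexed by length, storing the segment and the rectangle as the witness.

Each rectangle costs $\tilde O(1/\eta)$, and correctness follows as in Theorem 5.4. Repeat with $2w,4w,\dots$ in place of $w$. ∎

### 5.2 Few Dimensions

Call a pair *near* if $\operatorname{dist}'_d\le r$, and *far* if $\operatorname{dist}'_d>(1+6\eta)r$. For a given pair, let $F=\{f:\chi_f=1\}$ be the set of selected dimensions.

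**Lemma 5.6.** For a near pair, with probability at least $n^{-\lambda/8}/O(\log^2n)$ we have $|F|=d$ and $\sum_{f\in F}\delta'_f\le(1+4\eta)r$.

*Proof.* Let $F^*$ be an optimal set of $d$ dimensions, and let $\delta^*\le r$ be its largest distance. Suppose that $\theta$ is the least available scale with $\theta\ge\delta^*$.

By Hoeffding's inequality, the bound $|e_f/B-\psi(\delta'_f/\theta)|\le\eta/30$ fails with probability at most $\lambda/(16C)$, independently for each $f$. It therefore holds for all $f$ with probability at least
$$\big(1-\lambda/(16C)\big)^{C\log n}\ge n^{-\lambda/8}.$$
Suppose this happens, and that $(e^*,f^*)$ is the $d$-th smallest of the values $(e_f,f)$. The two guesses cost a factor $O(\log^2n)$ in probability. Now $|F|=d$.

Match each $f\in F\setminus F^*$ with a distinct $g\in F^*\setminus F$. Then $e_f\le e_g$, so $\psi(\delta'_f/\theta)\le\psi(\delta'_g/\theta)+\eta/15$. Since $\delta'_g\le\theta$, the derivative bound on $\psi$ gives $\delta'_f\le\delta'_g+\eta\theta$.

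If $\theta=r/D$, the total excess is at most $\eta r$. Otherwise $\theta<2\delta^*\le2\delta'_f\le2\delta'_g+2\eta\theta$, so $\theta\le4\delta'_g$. The total excess is then at most $4\eta r$. ∎

**Lemma 5.7.** A near pair has $Z=1$ with probability at least $n^{-\lambda/8}/O(\log^2n)$. A far pair has $Z=1$ with probability at most $n^{-\lambda}$.

*Proof.* Condition on step 1. The bits $y_j$ are then independent, each with mean $\psi\big(\sum_{f\in F}\delta'_f/r\big)$. Their average exceeds this mean by $\eta/15$ or more with probability at most $e^{-2L\eta^2/225}\le n^{-\lambda}$. The same bound holds for falling short of the mean.

For a near pair, the event of Lemma 5.6 thus gives $Q=V=1$ with probability at least $1-2n^{-\lambda}$.

For a far pair there are two cases. If $|F|<d$, then $Q=0$ except with probability $n^{-\lambda}$. If $|F|\ge d$, then $\sum_{f\in F}\delta'_f>(1+6\eta)r$, so $V=0$ except with probability $n^{-\lambda}$. ∎

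The verification reads $DL$ bits of each window, which can be of order $\log^2 n$. These bits enter only as coefficients, so the rank stays small.

**Lemma 5.8.** For large $n$, one can compute in time $O(n^{1.1})$ vectors $X_a,Y_b$ over $\mathbb F_2$, of length at most $n^{0.01}$, such that $Z(a,b)=\langle X_a,Y_b\rangle$.

*Proof.* Write $y=u+v$, where $u_j=\sum_f\chi_fh_{f,j}(a)$ and $v_j=\sum_f\chi_fh_{f,j}(b)$. Then
$$Z(a,b)=\sum_{z\in\mathbb F_2^L}\big(Q(\chi)\,[u=z]\big)\cdot V(z+v).$$
Regard the $\chi_f$ as Boolean variables, and let $t$ be $L$ plus the degree bound for $Q$. Every function of $L$ bits has degree at most $L$, and $u,v$ are linear in $\chi$. So both factors are multilinear polynomials in $\chi$ of degree at most $t$. The coefficients of the first depend only on $(a,z)$, and those of the second only on $(b,z)$.

Put $W=\binom{2D}{\le t}$. Expanding gives at most $2^LW^2$ terms of the form
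$$(\text{a function of }a)\cdot(\text{a function of }b)\cdot\prod_{f\in E}\chi_f(a,b),\qquad|E|\le2t.$$
Split each term according to the at most $2^{2Bt}$ possible signatures of $a$ on $E$. Once these are fixed, the last product depends only on $b$. This gives a factorization of length at most $2^LW^22^{2Bt}$.

Let $\Lambda=\log(2C/\varepsilon)$. We have $t=O\big((\sqrt{C\lambda}+\lambda/\eta^2)\log n\big)$, so $t\le\tau\log n$ for some $\tau=\Theta(\sqrt{c_0}\,\varepsilon^2/\Lambda)$. Moreover,
$$B=O\big(\varepsilon^{-2}(\Lambda+\log(1/c_0))\big),\qquad\log W\le\tau\log n\cdot\log(2eC/\tau).$$
The length is therefore $n^{O(\sqrt{c_0}\log(1/c_0))}$, with an absolute implied constant. This is at most $n^{0.01}$ for small $c_0$.

The coefficients follow by Möbius inversion from the values at the points $\chi$ of weight at most $t$. This takes time $\tilde O(2^LW^2)$ per window. ∎

**Lemma 5.9.** Suppose that $O(n^{3/2})$ pairs $(a,b)$ with $a\in A$ are not far. Then all near pairs with $a\in A$ can be listed in time $\tilde O(n^{2-3\lambda/10})$, with high probability.

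*Proof.* Divide the windows into groups of $g=\lceil n^{\lambda/4}\rceil$ consecutive positions. Two groups $I,J$ define a *tile* $I\times J$. In each trial, draw independent uniform bits $\xi_a,\xi'_b$, and set $\xi_a=0$ for $a\notin A$. By Lemma 5.8 and (F4), one matrix product computes
$$\Big\langle\sum_{a\in I}\xi_aX_a,\ \sum_{b\in J}\xi'_bY_b\Big\rangle=\sum_{a\in I,\,b\in J}\xi_a\xi'_bZ(a,b)$$
for all tiles, in time $\tilde O(n^2/g^2)$.

Skip the tiles that contain only trivial matches. In every other tile with a nonzero sum, evaluate $\operatorname{dist}'_d$ on all pairs with $a\in A$ and report the near ones.

Only $O(n/g)$ tiles contain both pairs and trivial matches. By Lemma 5.7, the expected number of other inspected tiles is $O(n^{3/2}+n^{2-\lambda})$. Each costs $\tilde O(g^2)$, so a trial takes expected time $\tilde O(n^{2-\lambda/2})$.

A nonzero bilinear form over $\mathbb F_2$ equals $1$ at a random point with probability at least $1/4$. So a trial reports a given near pair with probability at least $n^{-\lambda/8}/O(\log^2n)$. Hence $\lceil n^{\lambda/5}\rceil$ trials report all near pairs with high probability. To make the time bound worst-case, stop after four times the bound on the expected time, and repeat $O(\log n)$ times. ∎

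**Theorem 5.10.** Fix $C\ge1$ and $0<\varepsilon\le1$. If $D\le C\log n$, then for every $w$ a $(1+\varepsilon)$-approximate profile can be computed with high probability in time $O(n^{2-\sigma})$, where
$$\sigma=\Omega\!\left(\frac{\varepsilon^4}{C\log^2(2C/\varepsilon)}\right).$$

*Proof.* Process every $d$ and every level $r$, replacing level $0$ by $\delta_{\min}/2$. Each window first tests $O(\sqrt n\log n)$ random partners. Let $A$ be the set of windows that found only far partners. With high probability, each window in $A$ has at most $\sqrt n$ partners that are not far. Apply Lemma 5.9 to $A$.

Every window with a near partner has now seen a partner that is not far. For each $(a,d)$, return the partner of least $\operatorname{dist}'_d$ seen, and let $R$ be this value.

If $P_d(a)>0$, the least level at or above $(1+\eta)P_d(a)$ gives
$$R\le(1+6\eta)\,e^\eta(1+\eta)P_d(a)\le(1+\varepsilon)P_d(a).$$
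If $P_d(a)=0$, the radius $\delta_{\min}/2$ gives $R<\delta_{\min}$, so $R=0$. There are $O(\log^2n)$ choices of $(d,r)$, so we can take $\sigma=\lambda/4$. ∎

### 5.3 Exact Motifs

**Theorem 5.11.** Given $d$, $k$ and $\varepsilon$, let $M$ be the number of pairs with $\operatorname{dist}_d\le(1+\varepsilon)r^*$. With high probability, the exact top-$k$ motifs can be computed:

1. in time $\tilde O(\varepsilon^{-4}Dn^2/w+\varepsilon^{-1}Dn\sqrt M)$;
2. in time $O(n^{2-\sigma})$, with $\sigma$ of the same order as in Theorem 5.10, if $C$ and $\varepsilon$ are fixed, $D\le C\log n$ and $M\le n^{3/2}$.

If the contrast exceeds $1+\varepsilon$, then $M<n$.

*Proof.* Try the radii $r=(1+\varepsilon/3)^j\,\delta_{\min}/2$ for $j=0,1,\dots$. For each radius, obtain a list that contains all pairs at distance at most $r$ and none at distance above $(1+\varepsilon/3)r$. Compute their exact distances. Run the scan of Definition 3.3 on those at distance at most $r$, and stop when it yields $k$ motifs.

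This happens at the first $r\ge r^*$. Every radius tried satisfies $(1+\varepsilon/3)r<\delta_{\min}$ or $(1+\varepsilon/3)r\le(1+\varepsilon)r^*$. So at most $M$ pairs lie within $(1+\varepsilon/3)r$. There are $O(\varepsilon^{-1}\log n)$ radii.

To obtain the lists, run either algorithm with accuracy $\varepsilon/3$, that is, with $\eta=\varepsilon/60$. For part 1, list the pairs in the cells whose estimated distance is at most $e^{9\eta}r$. For part 2, apply Lemma 5.9 to all windows with radius $(1+\eta)r$. Its hypothesis holds because $(1+6\eta)(1+\eta)\le1+\varepsilon/3$.

It remains to compute up to $M$ exact distances. Means and variances come from prefix sums, so only inner products are needed. Cut each dimension into $O(\sqrt M)$ blocks of length $\lceil n/\sqrt M\rceil$. Correlate each block with the whole dimension by FFT. For each offset, take prefix sums over the blocks.

An inner product of two windows is now a difference of two prefix sums plus $O(n/\sqrt M)$ leftover terms. The total cost is $\tilde O(Dn\sqrt M)$ per radius. ∎

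## 6 Lower Bounds

For $p\ge2$, let $\operatorname{comb}(p,\rho)$ be the binary signal that is $1$ exactly at the positions congruent to $\rho$ modulo $p$.

**Lemma 6.1.** Two nonconstant binary windows have distance zero if and only if they are identical. Two combs with periods at most $p$ agree on $2p$ consecutive positions if and only if they have the same period and phase.

*Proof.* Distance zero means that one window is an increasing affine image of the other. Such a map must fix $0$ and $1$. For the second claim, $2p$ consecutive positions contain two successive ones of each comb, and these determine the comb. ∎

### 6.1 Optimality of $n^2/w$

A series holds only about $n/w$ disjoint windows, which give $(n/w)^2$ pairs. We gain the remaining factor $w$ by letting the *offset* between two windows encode part of a truth assignment.

**Theorem 6.2.** Fix $0<\alpha<1$ and $\gamma>0$. Consider instances consisting of a binary series, a window length $w\in[n^{\alpha-\gamma},n^{\alpha+\gamma}]$ and a dimensionality $d$, such that between $1$ and $n-1$ pairs have $\operatorname{dist}_d=0$. Suppose that an algorithm finds such a pair with probability at least $1/2$ in time $D^{O(1)}n^{2-\gamma}/w$. Then the CNF hypothesis is false. The reduction uses only $D=n^{o(1)}$.

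The top motif of these instances has infinite contrast. Any multiplicative approximation of it is a pair at distance zero.

*Proof.* Take a formula with $N$ variables and $m\le2^{\sqrt N}$ clauses, where $N$ is large.

*Few solutions.* Put $\mu=(1-\alpha)/4$ and test $N2^{(1-\mu)N}$ random assignments. If there are more than $2^{\mu N}$ solutions, this finds one with probability at least $1-e^{-N}$. From now on assume that there are at most $2^{\mu N}$.

*Narrow clauses.* Put $\kappa=\lceil N^{2/3}\rceil$. Following [22], while some clause has more than $\kappa$ literals, choose $\kappa$ of them and branch:

- In the first branch, shorten the clause to these literals.
- In the second, set them all to false, simplify the formula, and record the values by unit clauses.

A path takes the first branch at most $m$ times and the second at most $N/\kappa$ times. So there are at most $(m+N+1)^{N/\kappa}=2^{o(N)}$ leaves. The union of their solution sets is the original solution set. We treat each leaf separately. It has $m'\le m+N$ clauses of width at most $\kappa$.

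*Encoding assignments.* Split the variables into sets $X,Y$ of size $N_1=\lfloor\frac{1-\alpha}{2-\alpha}N\rfloor$ each, and a set $Z$ of size $N_2=N-2N_1$. Put $\beta=\lceil N^{1/6}\rceil$. Cut $Z$ into groups of $\beta$ variables, the last possibly smaller. Give the groups distinct primes $q_j\in(2^\beta,2^{\beta+1})$, and set
$$w=\prod_jq_j=2^{N_2+o(N)}.$$
An integer $s$ encodes the assignment $z(s)$ that gives group $j$ the low-order bits of $s\bmod q_j$. By the Chinese remainder theorem, every assignment of $Z$ is encoded by at least one and at most $2^{o(N)}$ residues modulo $w$.

The first half of the series has a block of length $2w$ for each assignment $x$ of $X$. The second half has such a block for each assignment $y$ of $Y$. Thus
$$n=4w2^{N_1}=2^{N/(2-\alpha)+o(N)},\qquad w=n^{\alpha+o(1)},\qquad n^2/w=2^{N+o(N)}.$$
All combs below refer to positions in the whole series.

*Clause dimensions.* For a clause $K$, let $q_K$ be the least common multiple of $q_1$ and the primes of the groups that $K$ mentions. Then $q_K\le2^{(\beta+1)(\kappa+1)}=2^{o(N)}$. Whether $z(s)$ satisfies $K$ depends only on $s\bmod q_K$.

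Create a dimension for each triple $(u,v,\rho)\in\{0,1\}^2\times\mathbb Z_{q_K}$ such that $u=1$, or $v=1$, or $z(\rho)$ satisfies $K$. Fill it as follows.

- On block $x$, use $\operatorname{comb}(q_K,0)$ if $[x\text{ satisfies }K]=u$, and $\operatorname{comb}(q_K+1,0)$ otherwise.
- On block $y$, use $\operatorname{comb}(q_K,\rho)$ if $[y\text{ satisfies }K]=v$, and $\operatorname{comb}(q_K+2,0)$ otherwise.

Let $D_0=2^{o(N)}$ be the total number of clause dimensions.

*Control dimensions.* Put $P=2^\kappa$ and $h=\lceil(\log n)/\kappa\rceil=O(N^{1/3})$. Choose $\Gamma$ uniformly from $\{1,\dots,(2P)^h\}$. For each prime $p\in(P,2P)$, create $D_0+1$ identical dimensions. They equal $\operatorname{comb}(p,0)$ on the first half of the series and $\operatorname{comb}(p,-\Gamma)$ on the second. Finally, set
$$d=h(D_0+1)+m'.$$
We have $d\le D=2^{o(N)}=n^{o(1)}$. All periods are $2^{o(N)}$ and hence at most $w/6$. In particular, no window is constant.

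*Which dimensions match.* Let $0<s<n$. Let $J$ be an interval of length at least $w/3$ such that $J$ and $J+s$ each lie within a block. Say that a dimension *matches* if it has the same contents on $J$ and on $J+s$. Lemma 6.1 gives three facts.

1. If $J$ and $J+s$ lie in the same half, the control dimensions of $p$ match exactly when $p\mid s$. Since $s<n\le P^h$, this holds for at most $h-1$ primes.
2. If they lie in different halves, those dimensions match exactly when $p\mid s+\Gamma$. Since $0<s+\Gamma\le2^{h+1}P^h<P^{h+1}$, this holds for at most $h$ primes.
3. If they lie in blocks $x$ and $y$ of different halves, at most one dimension of each clause $K$ matches. One does exactly when $(x,y,z(s))$ satisfies $K$.

*Soundness.* Suppose that $\operatorname{dist}_d(a,a+s)=0$. Then the two windows are identical in at least $d$ dimensions. Each window crosses at most one block boundary, so some interval $J\subseteq[a,a+w)$ is as above.

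If at most $h-1$ primes matched, at most $(h-1)(D_0+1)+D_0<d$ dimensions would match. So $J$ and $J+s$ lie in blocks $x$ and $y$ of different halves, and exactly $h$ primes match. At least $m'$ clause dimensions must then match. By fact 3, $(x,y,z(s))$ is a solution.

For a given solution, each of the two windows has fewer than $3w$ possible positions, and their offset has $2^{o(N)}$ possible residues modulo $w$. So at most $2^{\mu N+o(N)}w$ pairs have distance zero. This is less than $n$, because $\mu<\frac{1-\alpha}{2-\alpha}$.

*Completeness.* Let $(x,y,z)$ be a solution, and let $a$ be the first position of block $x$. Among the first $w$ positions of block $y$, choose $a+s$ with $z(s)=z$. Both windows lie within their blocks, they are partners, and $m'$ clause dimensions match.

There are $\Omega(P/\kappa)$ primes in $(P,2P)$. Hence there are at least $\big(\Omega(P/(\kappa h))\big)^h=P^h2^{-o(N)}$ products of $h$ distinct such primes. Each product lies in $(P^h,(2P)^h)$, so it equals $s+\Gamma$ for exactly one admissible $\Gamma$. With probability $2^{-o(N)}$, therefore, $h$ primes match and $\operatorname{dist}_d(a,a+s)=0$.

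*Running time.* For each leaf, try $2^{o(N)}$ independent values of $\Gamma$. Run the assumed algorithm for its promised time, and check any pair it returns. This never accepts an unsatisfiable formula. With enough tries it accepts a satisfiable one with probability at least $2/3$.

Building an instance and checking a pair take time $\tilde O(Dn)$. Since $n\ge2^{N/2}$, the total time is
$$2^{o(N)}\left(2^{(1-\mu)N}+2^{N/(2-\alpha)}+2^{(1-\gamma/2)N}\right).$$
This contradicts the CNF hypothesis. ∎

### 6.2 Short Windows

**Theorem 6.3.** Let $w\ge8$. From an OV instance with $\nu$ vectors per set in $\{0,1\}^m$, one can construct in time $O(nD)$ a binary series with $n=2\nu w$ and $D=O(m+\log\nu)$ that has the following property with high probability in $\nu$. An approximate profile of the series, with any finite factor, decides the instance.

*Proof.* Let $K=3m+\Theta(\log\nu)$, with a sufficiently large constant. We first turn each vector into a string of $D=3m+4K$ bits.

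- In a vector $u$ of the first set, replace $0$ by $011$ and $1$ by $000$. Append $K$ independent uniform words from $\{1000,0100,0010,0001\}$.
- In a vector $v$ of the second set, replace $0$ by $001$ and $1$ by $111$. Append $4K$ zeros.

The strings of $u$ and $v$ are at Hamming distance $K+m+2\langle u,v\rangle$. With high probability, any two strings of the first set differ in at least $2K/3$ appended words. Their distance is then at least $4K/3>K+m$.

Give each string a block of length $w$. In dimension $f$, the block holds a comb that starts at the block's first position. Its period is $2$ or $3$ according to the $f$-th bit. Put $d=D-K-m$, and let $a$ be the start of the block of $u$.

If $u$ is orthogonal to some $v$, the block of $v$ shows that $P_d(a)=0$. Conversely, every partner of $a$ overlaps some *other* block in at least $w/2\ge4$ positions. Four consecutive positions contain $00$ for period $3$ but not for period $2$. So if $P_d(a)=0$, that block's string agrees with the string of $u$ in at least $d$ bits. It must therefore encode a vector of the second set orthogonal to $u$.

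An approximate profile reports $R=0$ exactly when $P_d(a)=0$. ∎

Take $w=8$. An exponent $\sigma$ independent of $C$ in Theorem 5.10 would then solve OV in time $O(\nu^{2-\sigma})$ in every dimension $O(\log\nu)$. Likewise, a profile algorithm with time $D^{O(1)}n^{2-\gamma}$ for all $w$ would solve OV in time $\tilde O(\nu^{2-\gamma}m^{O(1)})$, contrary to the OV conjecture [6, 15].

## 7 Conclusions

For polynomially long windows and subpolynomially many dimensions, approximate subdimensional motif mining takes time $n^{2+o(1)}/w$. Under the CNF hypothesis, neither a larger approximation factor nor a larger contrast improves this exponent in the worst case. With logarithmically many dimensions and fixed accuracy, the problem is truly subquadratic at every window length.

We have not implemented the algorithms. The first needs only convolutions, bisection and $3\times3$ matrices. The second relies on fast matrix multiplication, and its saving in the exponent is small. Our lower bound of $n^2/w$ uses more than polylogarithmically many dimensions, and the best dependence on $w$ for $D=\Theta(\log n)$ remains open.
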